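# Approximating Demographic Parity in Influence Maximization on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker, D'Angelo, and Ghobadi asked for a distribution over seed sets that maximizes the spread of information while giving all communities the same expected coverage. They proved this problem NP-hard and proposed heuristics for it. We give an approximation algorithm for the independent cascade model on undirected networks, with arbitrarily many overlapping communities. It obtains a $1-1/e-\varepsilon$ fraction of the optimal spread, and the coverages of any two communities differ by a factor of at most $\mathrm{poly}(D/\varepsilon)$. Here $D$ bounds the average number of hops that the information travels in an optimal solution. The factor has no other dependence on the network, the communities, or the budget. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no constant factors are possible if we drop the dependence on $D$, allow directed edges, or require the seeds to be drawn independently. The algorithm uses a minimum cut to find a region that is safe to seed, and percolation inequalities show that almost nothing is lost by staying inside it.

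## 1 Introduction

In influence maximization, we choose a few seed nodes of a social network so that a piece of information reaches many people [KKT15]. The resulting campaign may serve some communities far better than others. Becker, D'Angelo, and Ghobadi [BDG23] proposed to exclude this by a constraint called *demographic parity*: the expected fraction of reached members must be the same in every community.

They showed that the problem is inapproximable for a single seed set, and so they turned to random seed sets. Their most general problem, $\mathrm{pIM}^{dp}$, allows any distribution that respects the budget in expectation. Their heuristics for it performed well in experiments, but its approximability remained open.

The difficulty is that parity bounds coverage from above as well as from below. Even with two communities, we must find seeds whose cascades overlap little in one community and a lot in the other. Submodularity helps with either task separately, but not with both at once. We show that undirected networks have additional structure that does.

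### 1.1 Our contribution

We say that a solution has *depth* at most $D$ if, in each community and in the whole network, the reached nodes are on average at most $D$ hops from a seed. This is a condition on the solution we compare with, and the network itself is arbitrary. Cascades observed online tend to be very shallow [GWG12].

Our main result, Theorem 5.1, is an algorithm for $\mathrm{pIM}^{dp}$ on undirected networks. It achieves $1-1/e-\varepsilon$ times the spread of every fair solution of depth at most $D$, and violates parity by a factor of $\mathrm{poly}(D/\varepsilon)$. It thus retains the classical guarantee of the greedy algorithm, with constant violation at constant depth and polylogarithmic violation at logarithmic depth. It can also compete with solutions that are only approximately fair.

Section 4 shows that each condition is needed. Constant factors are ruled out for undirected networks of unrestricted depth, for directed networks at depth 1, and for independent seeding on undirected networks at depth 4. The last result also shows that the guarantee stated for independent seeding in [BDG23, Section 5.2] cannot hold unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On shallow undirected instances, correlation between the seeds is what makes parity approximable.

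### 1.2 Related Work

Much of the work on fair influence maximization concerns the maximin criterion [FBB+19, TWR+19]. Its ex-ante version can be approximated within $1-1/e-\varepsilon$ by multiplicative weights [BDGG22]. We use a similar outer loop, but our inner problem has an upper bound that the greedy algorithm cannot handle. Parity has also been studied for standard seeding rules [SC19], through integer programming [FBG20], and for influence blocking [FSR+26]. Khanna and Lucier [KL14] exploited undirected edges in the unconstrained problem.

For general submodular functions, optimizing one subject to a bound on another incurs polynomial losses in the value oracle model [IB13]. For coverage functions this is essentially Red-Blue Set Cover [CDKM00]. With $N$ sets, that problem has an $\tilde O(N^{1/3})$-approximation and a conditional lower bound of $N^{1/4-\varepsilon}$ [CMV23]. Our reductions build on its standard connection to Label Cover.

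Our tools come from percolation theory. Lemma 3.2 is a sprinkling argument in the manner of Grimmett and Marstrand [GM90]. It serves as an elementary substitute for the Kozma–Nitzan inequality [KN24], which was recently proved (see [Bla26]) but is not needed here. Lemma 3.3 is a variant of Vanneuville's comparison argument [Van23], and the marked nodes of Section 5 are the ghost field of [AB87]. The main new steps are a linearization of coverage (Lemma 5.2) and a procedure that moves seeds into a given region (Lemma 5.3).

## 2 Preliminaries

**Information Diffusion.** Let $G=(V,E)$ be an undirected graph on $n$ nodes. Each edge $e$ is *live* independently with probability $w_e$. For a seed set $S$, let $\rho(S)$ be the set of nodes joined to $S$ by live paths. This is the independent cascade model with equal probabilities in both directions. We write
$$\sigma_v(S)=\Pr[v\in\rho(S)],\qquad \sigma(S)=\sum_v\sigma_v(S),\qquad \tau(X,Y)=\Pr[\rho(X)\cap Y\ne\emptyset].$$
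The function $\sigma_v$ is monotone and submodular, and $\tau$ is symmetric. For a vector $b$ and a set $X$, let $b(X)=\sum_{v\in X}b_v$.

We use two inequalities for product measures [Gri99]. By *Harris's inequality*, $\mathbb E[FF']\ge\mathbb E[F]\,\mathbb E[F']$ for decreasing functions $F,F'$. By the *BK inequality*, an increasing event of probability $\mu$ has $j$ disjoint witnesses with probability at most $\mu^j$.

**Approximation Algorithms.** A solution is *$\beta$-feasible* if the coverage of each community is at least $\beta$ times that of any other. It is an *$(\alpha,\beta)$-approximation* if, in addition, its spread is at least $\alpha$ times the best spread of a $1$-feasible solution. Algorithms run in polynomial time and may be randomized.

## 3 Demographic Parity and Cascade Depth

**The Problems.** An instance consists of $G$, a family $\mathcal C$ of nonempty communities $C\subseteq V$, and a budget $1\le k\le n$. The coverage of $C$ is $\sigma_C=\frac1{|C|}\sum_{v\in C}\sigma_v$. Let $\mathcal P$ be the set of distributions over seed sets of expected size at most $k$. Set functions extend to distributions by taking expectations. The problem of [BDG23] is
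$$\max_{p\in\mathcal P}\{\sigma(p):\sigma_C(p)=\sigma_{C'}(p)\text{ for all }C,C'\in\mathcal C\}.\tag{$\mathrm{pIM}^{dp}$}$$
Its restriction to product distributions is called $\mathrm{iIM}^{dp}$.

**Depth.** Let $d_v(S)$ be the expected length of a shortest live path from $S$ to $v$, where the length counts as $0$ if there is no such path. We say that $p$ has *depth at most $D$* if
$$\sum_{v\in C}d_v(p)\le D\sum_{v\in C}\sigma_v(p)\qquad\text{for all }C\in\mathcal C\cup\{V\}.$$

Fix $\delta\in(0,1/2]$. *Level $i$* is the model with edge probabilities $(1-\delta)^iw_e$, and a superscript $(i)$ refers to this model. Level $0$ is the true one. Shallow cascades lose little when we pass to another level, and gain little when we restart them from all reached nodes.

**Lemma 3.1.** *For all $v$ and $S$,*
$$\sigma^{(3)}_v(S)\ge\sigma_v(S)-3\delta\,d_v(S)\qquad\text{and}\qquad\mathbb E[\sigma_v(\rho(S))]\le\sigma_v(S)+d_v(S).$$

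*Proof.* We obtain level 3 by retaining each live edge with probability $(1-\delta)^3$. A shortest live path of length $j$ survives with probability at least $1-3\delta j$. This gives the first inequality.

For the second, condition on $\rho(S)=W$ with $v\notin W$. Considering the last edge on which a path leaves $W$, we get
$$\sigma_v(W)\le\sum_{xy\in E,\ x\in W,\ y\notin W}w_{xy}\Pr[y\text{ is joined to }v\text{ in }G-W].$$
The conditioning does not affect $G-W$. So the expected contribution of this case is at most $\sum_ew_e\Pr[e\text{ is not live and is pivotal for }v\in\rho(S)]$. Being pivotal is independent of the state of $e$, so this is at most the expected number of live pivotal edges. Every such edge lies on every live path from $S$ to $v$. ∎

**Composing Cascades.** We say that $T$ *covers $B$ with probability $a$* if $\sigma^{(1)}_z(T)\ge a$ for all $z\in B$.

**Lemma 3.2.** *(i) For all $X,Y\subseteq V$ and $i\ge0$, we have $\mathbb E[\tau^{(i)}(\rho^{(i+1)}(X),Y)]\le\tau^{(i)}(X,Y)/\delta$.*

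*(ii) If $T$ covers $B$ with probability $a$, then $\tau(Y,B)\le\tau(Y,T)/(a\delta)$ for all $Y$.*

*Proof.* (i) It suffices to treat $i=0$. Retain each live edge with probability $1-\delta$, and condition on the set $W$ reached from $X$ through retained edges. The edges of $G-W$ keep their law. The edges leaving $W$ are live independently, each with probability at least $\delta w_e$.

If $W$ meets $Y$, then $X$ is joined to $Y$. Otherwise, let $E'$ be the set of edges between $W$ and the nodes reached from $Y$ in $G-W$. The conditional probability that $X$ is joined to $Y$ is at least
$$\mathbb E\Big[1-\prod_{e\in E'}(1-\delta w_e)\Big]\ge\delta\,\mathbb E\Big[1-\prod_{e\in E'}(1-w_e)\Big]=\delta\,\tau(W,Y).$$
Now average over $W$.

(ii) Sample $\rho(Y)$ and $\rho^{(1)}(T)$ independently. They intersect with probability at least $a\,\tau(Y,B)$. This probability equals $\mathbb E[\tau(\rho^{(1)}(T),Y)]$, so (i) applies. ∎

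**Stopped Cascades.** Suppose that $0<(1-\delta)Q_0\le Q_1\le Q_0$, that $Q=\pi Q_1+(1-\pi)Q_0$ with $\pi\in[0,1]$, and that $0\le\pi'\le(1-\delta)\pi$. Then
$$\frac{\pi'}{Q_1}+\frac{1-\pi'}{Q_0}\le\frac1Q.\tag{1}$$
Indeed, the left side is nondecreasing in $\pi'$, and it equals $1/Q$ at $\pi'=\pi Q_1/Q\ge(1-\delta)\pi$.

Given $Z\subseteq V$, let $K(v)$ be the set reached from $v$ when the nodes of $Z$ receive the information but do not pass it on. In particular, $K(v)=\{v\}$ for $v\in Z$.

**Lemma 3.3.** *Let $\varphi:2^V\to\mathbb R_{\ge0}$ be monotone and subadditive. Suppose that $\psi(y):=\mathbb E[1-e^{-\varphi(K^{(2)}(y))}]\le\delta$ for all $y\in V$. Then, for all $v$,*
$$\mathbb E[\varphi(K^{(3)}(v))]\le\frac{\psi(v)}{1-\psi(v)}.$$

*Proof.* Start with $X=\{v\}$. While there is an unexamined edge $e$ from $X\setminus Z$ to a node $y\notin X$, examine it, and add $y$ to $X$ if it is live. At any time, let $Q$ be the expectation of $e^{-\varphi(K(v))}$ given the examined edges, with all other edges sampled at level 2.

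Let $Q_1$ and $Q_0$ be the next values of $Q$ if $e$ is live and if it is not. Let $K_0$ be the final set if $e$ is not live, and let $K_y$ be the stopped cascade from $y$ through unexamined edges other than $e$. If $e$ is live, the final set lies in $K_0\cup K_y$, as one sees by following a path from its last node in $X$. Both sets are increasing in the unexamined edges. Subadditivity and Harris's inequality give
$$Q_0\ge Q_1\ge Q_0\,\mathbb E[e^{-\varphi(K_y)}]\ge(1-\delta)Q_0.$$
By (1), $1/Q$ is a supermartingale when the exploration is run at level 3. It starts at $1/(1-\psi(v))$ and ends at $e^{\varphi(K(v))}\ge1+\varphi(K(v))$. ∎

## 4 Hardness Results

We use Label Cover in the following form [Raz98, Fei98]. For every $\kappa'>0$, it is NP-hard to distinguish satisfiable instances from those in which at most a $\kappa'$ fraction of the constraints can be satisfied. The alphabet size $\theta$ is constant, and the constraint graph is regular of constant degree. (A biregular instance becomes regular by duplicating vertices.) Adding unused symbols, we assume $\theta\ge39$.

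Let the graph have $h$ vertices and $r$ edges, so that $h\le2r=O(h)$. Let $U$ be the set of the $\theta h$ *elements* (vertex, symbol). For edge $i$, let the *block* $J_i$ consist of the at most $\theta^2$ pairs of elements that satisfy its constraint. Let $J$ be the disjoint union of the blocks, and let $J_u$ be the set of pairs containing $u\in U$. In the YES case, we can choose one pair per block with a union of size $h$.

**Lemma 4.1.** *Let $\kappa>0$ and $\kappa'=\kappa^3/4$. In the NO case, a family of pairs whose union has size $th$ meets at most a $\kappa(1+t)$ fraction of the blocks. Moreover, every $x\in\mathbb R_{\ge0}^J$ satisfies*
$$\frac1r\sum_i\big(1-e^{-x(J_i)}\big)\le\kappa+\frac\kappa h\sum_{u\in U}\big(1-e^{-x(J_u)}\big).\tag{2}$$

*Proof.* The union assigns a list of symbols to each vertex. By regularity, at most a $\kappa t$ fraction of the edges touch a list longer than $2/\kappa$. A random choice from the lists satisfies each remaining edge whose block is met with probability at least $\kappa^2/4$. So these edges form at most a $\kappa$ fraction. For (2), include each pair $j$ independently with probability $1-e^{-x_j}$ and take expectations. ∎

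The next two reductions share a core. It has one node for each element and $M$ *selector* nodes for each pair. Each selector is joined to its two elements by edges of probability $1/M$. A *leaf* is a node attached by one edge of probability $1$. We pad the communities with isolated nodes to a common size, so that parity compares the expected numbers $n_i$ of reached members of the communities $C_i$.

### 4.1 Hardness of $\mathrm{pIM}^{dp}$

**Theorem 4.2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are no constants $\alpha,\beta>0$ for which $\mathrm{pIM}^{dp}$ has an $(\alpha,\beta)$-approximation algorithm on undirected networks, even with two communities.*

*Proof.* For fixed $t>1$, with probability $1-o(1)$ the largest component of $G(N,t/N)$ has $(\zeta+o(1))N$ nodes and all others have $o(N)$. Here $\zeta>0$ tends to $0$ as $t\to1$ [ER60]. We choose the constants $\kappa$, $1/M$, $t-1$, $1/N$ sufficiently small, in this order. The notation $o(\cdot)$ refers to $N\to\infty$.

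For each block, add a clique on $N$ nodes with edge probability $t/N$. Join each selector of the block to every clique node with probability $\lceil1/\zeta\rceil/(MN)$. Put $\Phi=r\zeta N$, and give every element $W$ leaves, where $\Phi/(13h)\le W\le\Phi/(12h)$. The cliques form $C_1$, the leaves form $C_2$, and $k=rM+|U|$.

Fix a seed set $S$. Let $s_i$ be its number of nodes in clique $i$, and let $x_j$ be the fraction of the selectors of $j$ that it contains. Call the largest live component within a clique its *giant*, breaking ties at random. A block is *bad* if its giant has size outside $[\zeta N/2,2\zeta N]$. It is also bad if another component of its clique receives a live selector edge and, in addition, receives a second one or contains a seed.

The number of live selector edges into a clique has bounded first and second moments. Hence block $i$ is bad with probability $o(1)(1+s_i)$, and its other components contribute $o(N)(1+s_i)$ reached nodes in expectation.

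A giant of size at most $2\zeta N$ has a live edge to a given selector with probability at most $4/M$. If the block is not bad, its giant is reached only if it contains a seed, or has a live edge to a selector that is a seed or has a live edge to an element. Therefore
$$n_1(S)\le2\zeta N\sum_i\Big(2\zeta s_i+\min\{1,4x(J_i)\}+\frac{8\theta^2}M\Big)+o(N)(r+|S|).$$
We also have $n_2(S)\ge W\sum_u(1-e^{-x(J_u)})$.

In the NO case, combine these bounds with $\min\{1,4z\}\le8(1-e^{-z})$ and (2). For every $q\in\mathcal P$ we get $n_1(q)\le17\kappa\Phi+208\kappa\,n_2(q)$. If $q$ is $\beta$-feasible and $\kappa\le\beta/416$, then $n_1(q)\le34\kappa\Phi$. Only $O(r)=o(\Phi)$ nodes lie outside the communities, so $\sigma(q)\le69\kappa\Phi/\beta$.

In the YES case, let $S$ consist of all selectors of the chosen pairs. A giant of size at least $\zeta N/2$ is reached with probability at least $1-e^{-1/2}$, so $n_1(S)\ge\Phi/6$. An element outside the union can be reached only through an unseeded selector. That selector must have a second live element edge, have a live edge to the giant, or lie in a bad block. The expected number of such elements is at most $10|J|/M+o(r)\le h$. Hence $n_2(S)\le2hW\le n_1(S)$.

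On the other hand, $n_2(S\cup U)=\theta hW\ge3\Phi\ge n_1(S\cup U)$. So some mixture of $S$ and $S\cup U$ has exact parity, and its spread is at least $\Phi/6$. For small $\kappa$, estimating the spread of an $(\alpha,\beta)$-approximation distinguishes the two cases. ∎

**Directed Networks.** Here the standard Red-Blue construction already works at depth 1. For a large $W$, give each block $hW$ nodes of $C_1$ and each element $rW$ nodes of $C_2$. Each pair is one node, with arcs of probability 1 to the nodes of its block and of its two elements. Let $k=r$. In the YES case, the chosen pairs reach exactly $rhW$ members of each community. In the NO case, Lemma 4.1 gives $n_1\le\kappa(rhW+n_2)+r$ for every $q\in\mathcal P$, and we conclude as above.

### 4.2 Hardness of $\mathrm{iIM}^{dp}$

**Theorem 4.3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are no constants $\alpha,\beta>0$ for which $\mathrm{iIM}^{dp}$ has an $(\alpha,\beta)$-approximation algorithm on undirected networks. This holds even if we only compare with solutions of depth at most 4.*

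*Proof.* Let $W=\lceil2\theta^2/\kappa\rceil$, let $M$ be a sufficiently large, polynomially bounded multiple of $2h$, and put $\Phi=MW$. Give each selector $W$ leaves and each element $\Phi/(2h)$ leaves. The leaves of the selectors of block $i$ form $C_i$, and the leaves of the elements form $C_0$. Each community receives at least $2\theta^2W$ padding nodes. Let $k=2rM$.

In the YES case, seed all selectors of the chosen pairs, and seed each element with a common probability $t$. For $t=0$, at most $h+2|J|/M\le2h$ elements are reached in expectation, so $n_0\le\Phi$. For $t=1$, we have $n_0=\theta\Phi/2$. Choose $t$ such that $n_0=\Phi+2\theta^2W$.

An unseeded selector is reached with probability at most $2/M$, so $\Phi\le n_i\le\Phi+2\theta^2W$ for $i\ge1$. Seeding padding nodes with suitable probabilities gives exact parity. The expected number of seeds is at most $rM+|U|+2r\theta^2W\le k$, and the spread is at least $r\Phi$.

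In this solution all reached nodes are within 3 hops of a seed, unless some selector has two live element edges. That event has probability at most $|J|/M$, and distances are always $O(|U|)$. In each community and in $V$, the number of non-isolated nodes is $O(\theta^2)$ times the expected number reached. So the depth is at most $3+O(\theta^2|U||J|/M)\le4$.

In the NO case, consider a $\beta$-feasible product distribution. Let $x_j$ be the average, over the selectors of $j$, of the probability that the selector or one of its leaves is a seed. Let $s_i$ be the expected number of padding seeds in $C_i$. Then
$$n_i\le\Phi\,x(J_i)+2\theta^2W+s_i\quad(i\ge1),\qquad n_0\ge\frac\Phi{2h}\sum_u\big(1-e^{-x(J_u)}\big),$$
where the second bound uses independence.

By the budget, the average of $n_i$ over the blocks is at most $4\Phi$, so $n_0\le4\Phi/\beta$. The left side of (2) is thus at most $9\kappa/\beta$. The average of $\min\{1,x(J_i)\}+s_i/\Phi$ is then at most $19\kappa/\beta$, which we may assume is less than 1. Hence some block has $n_i\le20\kappa\Phi/\beta$, and every community has at most $20\kappa\Phi/\beta^2$ reached members in expectation. At most $\kappa r\Phi$ nodes lie outside the communities, so the spread is at most $41\kappa r\Phi/\beta^2$. For small $\kappa$, this separates the two cases. ∎

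Theorem 4.3 conflicts with the $(1-1/e,1-1/e)$ guarantee in [BDG23, Section 5.2]. The additive fairness error allowed there does not explain this, since it can be made smaller than one node per community. The gap is in their Lemma 5.2, which compares the optimum of a linearized program with a solution that need not satisfy the linearized parity constraints.

## 5 An Algorithm for $\mathrm{pIM}^{dp}$

**Theorem 5.1.** *There is a randomized algorithm that takes an undirected instance and parameters $\varepsilon\in(0,1)$, $D\ge1$, $\beta_0\in(0,1]$, and runs in time polynomial in the input size and $1/\varepsilon$. With high probability it returns an $\Omega(\beta_0\,\varepsilon^{22}/D^{16})$-feasible $q\in\mathcal P$ such that*
$$\sigma(q)\ge(1-1/e-\varepsilon)\,\sigma(p)$$
*for every $\beta_0$-feasible $p\in\mathcal P$ of depth at most $D$.*

With $\beta_0=1$, this is a $(1-1/e-\varepsilon,\mathrm{poly}(\varepsilon/D))$-approximation whenever some optimal solution has depth at most $D$.

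We may assume that $D\le n$ and that $1/\varepsilon\ge20$ is an integer. We prove the factor $\alpha-10\varepsilon$, where $\alpha=1-1/e$; rescaling $\varepsilon$ then gives the theorem. Set
$$\delta=\frac\varepsilon{3D},\qquad\eta=\frac{\delta^2}2,\qquad a=\varepsilon\eta,\qquad\Lambda=\frac8{a\delta},\qquad L=\frac{\Lambda(D+2)}\varepsilon,\qquad\Gamma=\frac{5L\Lambda^4}\varepsilon.$$
Then $\Gamma=O(D^{16}/\varepsilon^{22})$.

Most of the work concerns a single pair of functions
$$f(S)=\sum_vb_v\sigma_v(S),\qquad g(S)=\sum_vc_v\sigma_v(S),$$
with nonnegative weights satisfying $b(V),c(V)\le2n/\varepsilon$. We want $f$ to be large and $g$ to be small. Section 5.5 reduces the theorem to this task.

### 5.1 Approximation via Sampling

We sample live-edge graphs at levels 0 and 1 once, and denote the resulting empirical functions by a tilde. By Hoeffding's inequality and a union bound, polynomially many samples approximate all values $\sigma_v(S)$ and $\sigma^{(1)}_v(S)$ within $\min\{a/20,\varepsilon^2/(6n)\}$, with high probability. We assume this from now on. Then $\tilde f$ and $\tilde g$ are explicit coverage functions within $\varepsilon/3$ of $f$ and $g$.

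The estimates give two deterministic operations.

- The *neighborhood* $T^+$ of a set $T$ contains every $z$ with $\sigma^{(1)}_z(T)\ge a/4$, and only nodes with $\sigma^{(1)}_z(T)\ge a/8$.
- The set $\mathrm{net}(B)\subseteq B$ is built by scanning $B$ in a fixed order. We keep $z$ if $\tilde\sigma^{(1)}_z(N)\le3a/4$, where $N$ is the set kept so far. Thus $\sigma^{(1)}_z(N)\le a$ whenever $z$ is kept, and $\mathrm{net}(B)$ covers $B$ with probability $a/2$.

Lemma 3.2(ii) gives
$$g(T^+)\le\Lambda\,g(T),\qquad f(B)\le\Lambda\,f(\mathrm{net}(B)).\tag{3}$$

### 5.2 Linearizing the Coverage

Fix a price $\lambda>0$ per seed. We transfer the weight $b$ to nodes that are worth this price, obtaining a linear substitute for $f$.

Mark each node $v$ independently with probability $1-e^{-\eta b_v/\lambda}$. At level 1, let $\mu(X)$ be the probability that $X$ is joined to a marked node. Also at level 1, let $R(X)$ be the expected number of live components that meet $X$ and contain a marked node. The function $R$ is monotone and subadditive. Counting reached marked nodes gives $R(X)\le\eta f(X)/\lambda$. The BK inequality gives $R(X)\le\sum_{j\ge1}\mu(X)^j$, and hence
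$$\min\{1,R(X)\}\le2\mu(X).\tag{4}$$

By sampling, compute a set $Z$ of *hubs* that contains every $z$ with $\mu(\{z\})\ge\eta$, and only nodes with $\mu(\{z\})\ge(1-\varepsilon)\eta$.

Let $B\subseteq Z$ and $N\subseteq\mathrm{net}(B)$, and add the nodes of $N$ in scanning order. Each node increases $R$ by the probability that it is joined to a marked node but to no earlier node of $N$. This probability is at least $(1-\varepsilon)\eta-a$. Therefore
$$R(N)\ge(1-2\varepsilon)\eta|N|,\qquad f(N)\ge(1-2\varepsilon)\lambda|N|.\tag{5}$$

Consider level-3 cascades stopped at $Z$, and write $X_v=K^{(3)}(v)\setminus Z$ and $B_v=K^{(3)}(v)\cap Z$. Define
$$\ell_z=\sum_vb_v\Pr[z\in\mathrm{net}(B_v)].$$
This vector is supported on $Z$ and can be estimated by sampling. For $Y\subseteq V$, let $f_{-Y}(S)$ be the expected $b$-weight of the nodes reached from $S$ at level 3 by paths that avoid $Y$.

**Lemma 5.2.** *For all $A\subseteq Z$ and $S\subseteq V$,*

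*(i) $\ell(A)\le\Lambda f(A)$;*

*(ii) $f_{-A^+}(S)\le(1+\varepsilon)\lambda|S|+\Lambda\,\mathbb E[\ell(\rho(S)\setminus A)]$.*

*Proof.* (i) We apply Lemma 3.3 with $\varphi(X)=\delta R(X\cap A)$. A hub $y$ has $\psi(y)\le\delta R(\{y\})\le\delta$. For any other $y$, use (4) and then Lemma 3.2(i), conditionally on the marks:
$$\psi(y)\le2\,\mathbb E[\mu(\rho^{(2)}(\{y\}))]\le2\mu(\{y\})/\delta\le\delta.$$
So the lemma applies. Moreover $\psi(v)\le\sigma_v(A)$, because $\varphi$ vanishes on sets that miss $A$. Hence $\delta\,\mathbb E[R(B_v\cap A)]\le2\sigma_v(A)$, and by (5),
$$\mathbb E|\mathrm{net}(B_v)\cap A|\le\frac2\eta\,\mathbb E[R(B_v\cap A)]\le\frac4{\eta\delta}\,\sigma_v(A)\le\Lambda\,\sigma_v(A).$$
Multiply by $b_v$ and sum over $v$.

(ii) Suppose that a level-3 live path from $v$ to $S$ avoids $A^+$. We distinguish two cases.

First, suppose that $X_v$ contains some $u\in S$. Then $u\notin Z$ and $v\in X_u$. Apply Lemma 3.3 with $\varphi(X)=\eta\,b(X\setminus Z)/\lambda$. Here $\psi$ vanishes on hubs, and $\psi(y)\le\mu(\{y\})<\eta$ elsewhere. We get $\mathbb E[b(X_u)]\le\lambda/(1-\eta)\le(1+\varepsilon)\lambda$. Summed over all $v$, this case contributes at most $(1+\varepsilon)\lambda|S|$.

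Otherwise, consider the part of the path after its last visit to $X_v$, or the whole path if $v\in Z$. It starts in $B_v\setminus A^+$ and uses no edge incident to $X_v$. Given $(X_v,B_v)$, the edges not incident to $X_v$ keep their law. So this case has conditional probability at most $\tau(S,B_v\setminus A^+)$.

Every $z\in B_v\setminus A^+$ has $\sigma^{(1)}_z(\mathrm{net}(B_v))\ge a/2$ and $\sigma^{(1)}_z(A)<a/4$. Hence $\mathrm{net}(B_v)\setminus A$ covers $B_v\setminus A^+$ with probability $a/4$. By Lemma 3.2(ii),
$$\tau(S,B_v\setminus A^+)\le\Lambda\sum_{z\in\mathrm{net}(B_v)\setminus A}\sigma_z(S).$$
Taking expectations, multiplying by $b_v$, and summing over $v$ gives $\Lambda\sum_{z\notin A}\ell_z\sigma_z(S)$, which is the second term of the claim. ∎

### 5.3 Moving the Seeds

Many distant seeds may together reach a set $Y$ reliably, although each does so only rarely. The next lemma replaces them by a few seeds near $Y$.

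**Lemma 5.3.** *For all $S,Y\subseteq V$ there is a random set $T\subseteq Y^+$ such that*
$$\mathbb E|T|\le|S\cap Y^+|+\varepsilon|S\setminus Y^+|\qquad\text{and}\qquad f^{(3)}(S)\le\mathbb E[f(T)]+f_{-Y}(S\setminus Y^+).$$

*Proof.* We explore a level-3 live-edge graph, starting with $T=S\cap Y^+$ and $X=\emptyset$. At any time, let $Q$ be the probability that no path of unexamined edges joins $X$ to $Y$ when these edges are sampled at level 1.

Each $u\in S\setminus Y^+$ that is not yet in $X$ starts a phase, in which we first add $u$ to $X$. While there is an unexamined edge $e$ from $X$ to a node $y\notin X$, we process it as follows. Let $Q_0$ be the value of $Q$ after $e$ is declared examined, and let $Q_1$ be its value if $y$ is also added to $X$. Then $Q=\pi Q_1+(1-\pi)Q_0$ with $\pi=(1-\delta)w_e$.

- If $Q_1\ge(1-\delta)Q_0$, examine $e$, and add $y$ to $X$ if it is live.
- Otherwise, examine $e$, and add $y$ to $T$ if it is live. The set $X$ is unchanged.

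A phase starts with $Q\ge1-\sigma^{(1)}_u(Y)>1-a/4$, keeps $Q$ positive, and ends with $Q=1$. In particular, $X$ never meets $Y$. By Harris's inequality, $Q_1\ge(1-\sigma^{(1)}_y(Y))Q_0$. So a step of the second kind has $\sigma^{(1)}_y(Y)>\delta$, and hence $T\subseteq Y^+$.

In a step of the first kind, $1/Q$ does not increase in expectation, by (1). In a step of the second kind, $Q\le(1-\pi\delta)Q_0$, so the new value is $1/Q_0\le1/Q-\pi\delta$. In that step $T$ grows with probability at most $\pi$. Thus $1/Q+\delta|T|$ is a supermartingale within each phase. The expected number of nodes that a phase adds to $T$ is therefore at most
$$\frac1\delta\Big(\frac1{1-a/4}-1\Big)\le\varepsilon.$$
This proves the first inequality.

At the end, every node of $X$ is joined to $S\setminus Y^+$ by a live path inside $X$. So $\mathbb E[b(X)]\le f_{-Y}(S\setminus Y^+)$. Every live edge that leaves $X$ ends in $T$, and $S\subseteq X\cup T$. Hence every other node reached from $S$ is joined to $T$ by a live path in $G-X$. No edge of $G-X$ has been examined. Given the exploration, these nodes have expected weight at most $f^{(3)}(T)\le f(T)$. ∎

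### 5.4 One Lower Bound and One Upper Bound

**Lemma 5.4.** *Suppose that some $p\in\mathcal P$ satisfies*
$$f(p)\ge1,\qquad g(p)\le1,\qquad\sum_vb_vd_v(p)\le Df(p),\qquad\sum_vc_vd_v(p)\le D.$$
*Then, in polynomial time and with high probability, we can find $q\in\mathcal P$ with $\tilde f(q)\ge\alpha-6\varepsilon$ and $\tilde g(q)\le2\Gamma$.*

*Proof.* We build a list of candidate sets, beginning with $\emptyset$. For each $\lambda\in\{\varepsilon/k,2\varepsilon/k,\dots,1/k\}$, do the following.

1. Compute the hubs $Z$ and an estimate $\tilde\ell$ with $\sum_z|\tilde\ell_z-\ell_z|\le1/(4L)$.
2. Find $A\subseteq Z$ maximizing $\tilde\ell(A)-\tilde g(A)/L$. This is a linear function minus an explicit coverage function, so one minimum cut suffices [Pic76].
3. Let $N=\mathrm{net}(A)$ and $P=(A^+)^+$. Add $N$ to the list. Run the greedy algorithm for $\tilde f$ on the ground set $P$, and add all prefixes of its sequence.

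Let $F(T)=f(T)/\alpha-g(T)/\Gamma$. We claim that, for each of these values of $\lambda$, some candidate $T$ satisfies
$$F(T)-\lambda|T|\ge1-\lambda k-6\varepsilon.\tag{6}$$

The set $A$ maximizes $\ell-g/L$ over subsets of $Z$ up to an error of $1/L$. Comparing it with $\emptyset$ and with $A\cup W$, and using subadditivity of $g$, we get
$$g(A)\le L\ell(A)+1,\qquad\ell(W\setminus A)\le\frac{g(W)+1}L\quad\text{for all }W\subseteq Z.\tag{7}$$
Lemma 5.2(i) and (3) give $\ell(A)\le\Lambda^2f(N)$ and $g(P)\le\Lambda^2g(A)$. Hence
$$g(P)/\Gamma\le\varepsilon\,(f(N)+1)/5.\tag{8}$$

*Case 1: $f(N)\ge4$.* Since $N\subseteq P$, inequalities (5) and (8) give
$$F(N)-\lambda|N|\ge f(N)\Big(\frac1\alpha-\frac\varepsilon4-\frac1{1-2\varepsilon}\Big)\ge1.$$

*Case 2: $f(N)<4$.* By (8), every $T\subseteq P$ has $g(T)/\Gamma\le\varepsilon$. It remains to find a profitable seed set inside $P$.

Let $S\sim p$. Lemma 3.1 gives $f^{(3)}(p)\ge1-\varepsilon$ and $\mathbb E[g(\rho(S))]\le1+D$. Applying (7) with $W=\rho(S)\cap Z$, we obtain
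$$\Lambda\,\mathbb E[\ell(\rho(S)\setminus A)]\le\Lambda(D+2)/L=\varepsilon.$$
Now apply Lemma 5.3 with $Y=A^+$, and Lemma 5.2(ii) to $S\setminus P$. We get a random $T\subseteq P$ with
$$\mathbb E[f(T)]\ge1-2\varepsilon-(1+\varepsilon)\lambda\,\mathbb E|S\setminus P|,\qquad\mathbb E|T|\le\mathbb E|S\cap P|+\varepsilon\,\mathbb E|S\setminus P|.$$
Since $\mathbb E|S|\le k$ and $\lambda k\le1$, some $T^*\subseteq P$ has $f(T^*)-\lambda|T^*|\ge1-\lambda k-4\varepsilon$. The greedy prefix $T$ of size $|T^*|$ satisfies $\tilde f(T)\ge\alpha\tilde f(T^*)$ [NWF78], so $f(T)/\alpha\ge f(T^*)-\varepsilon$. This proves (6).

By linear programming duality, the maximum of $F(q)$ over all $q\in\mathcal P$ supported on candidates equals
$$\min_{\lambda'\ge0}\Big(\lambda'k+\max_T\big(F(T)-\lambda'|T|\big)\Big).$$
For $\lambda'\ge1/k$, the empty set shows that the expression is at least 1. For smaller $\lambda'$, round up to the next grid value and use (6). The maximum is thus at least $1-7\varepsilon$.

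We solve this linear program with $\tilde f$ and $\tilde g$, obtaining $q$ with $\tilde f(q)/\alpha-\tilde g(q)/\Gamma\ge1-8\varepsilon$. Then $\tilde f(q)\ge\alpha-6\varepsilon$ and $\tilde g(q)\le2\Gamma\tilde f(q)$. If $\tilde f(q)>1$, mix $q$ with the empty set so that $\tilde f(q)=1$. ∎

### 5.5 Many Communities

*Proof of Theorem 5.1.* Let $p_0$ choose $V$ with probability $k/n$ and $\emptyset$ otherwise. It has exact parity and depth 0. Take a best $\beta_0$-feasible $p$ of depth at most $D$, and replace it by $(1-\varepsilon)p+\varepsilon p_0$. This preserves both properties, loses at most a factor $1-\varepsilon$ in spread, and makes all coverages at least $\varepsilon/n$.

We try all pairs $\gamma,\nu$ of powers of $1-\varepsilon$ in $[\varepsilon/(2n),1]$. Put $u=2\gamma/\beta_0$. For one of these pairs,
$$\gamma\le\sigma_C(p)\le u\quad\text{for all }C\in\mathcal C,\qquad(1-\varepsilon)\sigma_V(p)\le\nu\le\sigma_V(p).$$
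Call $\sigma_V/\nu$ and the functions $\sigma_C/\gamma$ the *lower rows*, and the functions $\sigma_C/u$ the *upper rows*. For this pair, any convex combination $f$ of lower rows and any convex combination $g$ of upper rows satisfy the hypotheses of Lemma 5.4.

Run one copy of the multiplicative weights algorithm on the lower rows and another on the upper rows. In round $i$, their weights define $f_i$ and $g_i$. We compute $q_i$ by Lemma 5.4, and update the weights with the empirical row values at $q_i$. If $\tilde f_i(q_i)<\alpha-6\varepsilon$ or $\tilde g_i(q_i)>2\Gamma$, we abandon the pair $(\gamma,\nu)$. With high probability the correct pair is not abandoned.

All row values lie in $[0,2n/\varepsilon]$. After $O(n^2\varepsilon^{-4}\log(|\mathcal C|+1))$ rounds, both copies have average regret at most $\varepsilon$ [AHK12]. Let $q\in\mathcal P$ be the average of the $q_i$. For any pair that was not abandoned, every empirical lower row is then at least $\alpha-7\varepsilon$ at $q$, and every empirical upper row is at most $2\Gamma+\varepsilon$. Accounting for the sampling error,
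$$\sigma_V(q)\ge(\alpha-8\varepsilon)\nu,\qquad(\alpha-8\varepsilon)\gamma\le\sigma_C(q)\le3\Gamma u\quad\text{for all }C\in\mathcal C.$$
So $q$ is $\beta_0/(30\Gamma)$-feasible. We return the solution of a surviving pair with the largest $\nu$. Its spread is at least $(\alpha-8\varepsilon)(1-\varepsilon)^2\ge\alpha-10\varepsilon$ times that of the original $p$. ∎

## 6 Conclusion

On undirected networks, ex-ante demographic parity can be approximated with the classical spread factor $1-1/e-\varepsilon$ and a violation that depends only on $\varepsilon$ and on the cascade depth of the solution we compare with. The algorithm needs undirected edges, correlated seeds, and some dependence on depth, and our hardness results show that none of these can be dropped. The same argument handles separate lower and upper quotas for each community.

The exponents and constants in Theorem 5.1 are not optimized and are far too large for practice, and we have not run experiments. The right dependence on $D$ remains open. So does the question of whether this dependence disappears when every node is its own community.
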